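# A Short Convergence Proof for Two Inertial-Based Derivative-Free Methods for Monotone Lipschitz Equations

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Awwal, Kumam, Wang, Huang and Kumam introduced two inertial spectral projection methods for convex-constrained equations in $\mathbb{R}^n$. Their main theorem states that the iterates converge to a solution when the mapping is monotone and Lipschitz continuous and a feasible solution exists. We give a short, self-contained proof under the same assumptions. It rests on one inequality: each completed iteration lowers the squared distance to every solution by at least an explicit function of the current residual norm. The proof needs no upper bound on the search direction, no boundedness of the trial points, no case distinction for the minimum in the line search, and no argument by contradiction. It covers both methods at once and also bounds the number of iterations needed to reach a given tolerance.

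**INDEX TERMS** Derivative-free method, Fejér monotonicity, inertial step, line search, monotone equations, projection method.

## I. INTRODUCTION

Throughout, $\mathbb{R}^n$ carries the Euclidean inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and $\Lambda\subseteq\mathbb{R}^n$ is nonempty, closed and convex. Two properties of a mapping $Q:\mathbb{R}^n\to\mathbb{R}^n$ will be used.

*Definition 1:* We call $Q$ *monotone* when $\langle Q(x)-Q(y),x-y\rangle\ge 0$ for every $x,y\in\mathbb{R}^n$.

*Definition 2:* For $L>0$, we call $Q$ *$L$-Lipschitz continuous* when $\|Q(x)-Q(y)\|\le L\|x-y\|$ for every $x,y\in\mathbb{R}^n$.

The problem is to find $x^*$ with

$$Q(x^*)=0,\qquad x^*\in\Lambda. \tag{1}$$

Solodov and Svaiter [2] solved monotone equations by locating a trial point $v_k$ with a line search, and then projecting the iterate $x_k$ onto the hyperplane through $v_k$ with normal $Q(v_k)$. Zhang and Zhou [3] combined this projection with the spectral step of Barzilai and Borwein [4], and Yu *et al.* [5] added convex constraints. Awwal *et al.* [1] computed the spectral parameter from an inertial point, in the spirit of Polyak [6]. Their convergence theorem [1, Theorem 1] is the subject of this paper.

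The proof in [1] follows a route that is customary for such methods. Ou and Li [7] gave a unified analysis of this class, and compact recent proofs are due to Jin, Wang and Deng [8] and to Hamiss, Alshahrani and Syed [9]. The route starts from the fact that the distance to a solution decreases, by an amount that has $\|Q(v_k)\|$ in its denominator. To control that denominator, one bounds the iterates, the directions, the trial points and their images in turn. One deduces that $\|x_k-v_k\|\to0$, and then examines a rejected trial step to contradict the supposition that the residuals stay away from zero.

**Question:** Can the decrease in distance be bounded directly by the residual $\|Q(x_k)\|$, so that these intermediate stages are not needed?

For monotone Lipschitz mappings with a feasible zero, it can. We first bound the step along $-Q(x_k)$ from below. The same lower bound then controls the denominator, because $\|Q(v_k)\|$ grows at most linearly with the step, while the line search makes the numerator grow quadratically. The other ingredients are classical and are credited where they appear.

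Section II states the algorithms and gives the whole proof. Section III compares it with earlier proofs, and Section IV concludes.

## II. THE INERTIAL-BASED ALGORITHMS AND THEIR CONVERGENCE ANALYSIS

The hypotheses are those of [1].

*Assumption 1:*

A. Problem (1) has a solution.

B. The mapping $Q:\mathbb{R}^n\to\mathbb{R}^n$ is monotone and $L$-Lipschitz continuous.

Let $P_\Lambda(x)$ be the point of $\Lambda$ nearest to $x$. We use the standard inequality

$$\|P_\Lambda(x)-z\|\le\|x-z\|,\qquad x\in\mathbb{R}^n,\ z\in\Lambda. \tag{2}$$

The two methods of [1] are as follows.

---

**Algorithm 1 (DAIS1)**

**Inputs:** Distinct points $x_{-1},x_0\in\Lambda$; numbers $\kappa,r>0$, $\sigma,\varrho\in(0,1)$, $c\ge1$ and $Tol\ge0$; a sequence $\{\alpha_k\}\subset(0,1)$. Start with $k=0$.

**Step 1:** Stop if $\|Q(x_k)\|\le Tol$.

**Step 2:** Form $w_k=x_k+\alpha_k(x_k-x_{k-1})$, $s_k=x_k-w_k$ and $y_k=Q(x_k)-Q(w_k)+rs_k$. Put $d_k=-\mu_kQ(x_k)$, where

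$$\mu_k=\frac{\|s_k\|^2}{\langle y_k,s_k\rangle}. \tag{3}$$

**Step 3:** Let $\beta_k$ be the first number $\beta$ in the list $\kappa,\kappa\varrho,\kappa\varrho^2,\dots$ that satisfies

$$-\langle Q(x_k+\beta d_k),d_k\rangle\ge\sigma\beta\|d_k\|^2\min\{1,\|Q(x_k+\beta d_k)\|^{1/c}\}. \tag{4}$$

Put $v_k=x_k+\beta_kd_k$.

**Step 4:** Stop if $Q(v_k)=0$. Otherwise put

$$x_{k+1}=P_\Lambda\left[x_k-\frac{\langle Q(v_k),x_k-v_k\rangle}{\|Q(v_k)\|^2}\,Q(v_k)\right]. \tag{5}$$

**Step 5:** Increase $k$ by one and return to Step 1.

---

**Algorithm 2 (DAIS2)**

Proceed as in Algorithm 1, with (3) replaced by

$$\mu_k=\frac{\langle y_k,s_k\rangle}{\|y_k\|^2}. \tag{6}$$

---

*Remark 1:* In [1], Step 2 requires $x_k\ne w_k$. For $k=0$ this is our condition $x_{-1}\neq x_0$, and for $k\ge1$ we prove that it holds automatically. The further requirement $\alpha_k\to0$ of [1] is not needed. As in [1], the convergence statement concerns runs that do not stop. A run that stops in Step 4 has found a zero of $Q$, whose membership in $\Lambda$ the algorithm does not check.

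Put $m=1/(L+r)$ for Algorithm 1 and $m=r/(L+r)^2$ for Algorithm 2. Define

$$\tau=\varrho\min\Big\{\kappa m,\ \frac1{L+\sigma}\Big\},\qquad \varphi(a)=\frac{\sigma\tau^2a^2}{1+2a}\quad(a>0). \tag{7}$$

Then $L\le1/\tau$, and $\varphi$ is positive and increasing.

The first lemma is the usual backtracking estimate (compare [8, Lemma 4.3]). We state it for the product $\beta_k\mu_k$ rather than for $\beta_k$, so that no upper bound on $\mu_k$ enters.

***Lemma 1:*** *Let Assumption 1 hold, and let either algorithm reach Step 2 with $x_k\ne x_{k-1}$. Then $\mu_k$ and $\beta_k$ are well defined, and $t_k:=\beta_k\mu_k\ge\tau$.*

*Proof:* We have $s_k\ne0$, and Assumption 1 gives $\langle y_k,s_k\rangle\ge r\|s_k\|^2>0$ and $\|y_k\|\le(L+r)\|s_k\|$. Hence $\mu_k$ is defined and $\mu_k\ge m$.

Write $g=Q(x_k)$ and $t=\beta\mu_k$. After division by $\mu_k$, the test (4) reads

$$\langle Q(x_k-tg),g\rangle\ge\sigma t\|g\|^2\min\{1,\|Q(x_k-tg)\|^{1/c}\}. \tag{8}$$

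The left side is at least $(1-Lt)\|g\|^2$ by Lipschitz continuity, and the right side is at most $\sigma t\|g\|^2$. So every trial value $t\le1/(L+\sigma)$ is accepted, and the search ends. The accepted value is either the first one, $\kappa\mu_k\ge\kappa m$, or $\varrho$ times a rejected one. In both cases it is at least $\tau$. $\square$

***Lemma 2:*** *In the setting of Lemma 1, suppose that $Q(v_k)\neq0$. Then every solution $z$ of (1) satisfies*

$$\|x_{k+1}-z\|^2\le\|x_k-z\|^2-\varphi(\|Q(x_k)\|)^2. \tag{9}$$

*Proof:* Write $g=Q(x_k)$, which is nonzero by Step 1, and put

$$u=\frac{Q(v_k)}{\|Q(v_k)\|},\qquad \delta=\langle u,x_k-v_k\rangle=t_k\langle u,g\rangle .$$

Since $1\le t_k/\tau$ and $L\le1/\tau$, Lipschitz continuity gives

$$1+\|Q(v_k)\|\le1+\|g\|+Lt_k\|g\|\le\frac{t_k}{\tau}\,(1+2\|g\|). \tag{10}$$

Also $\min\{1,a^{1/c}\}\ge\min\{1,a\}\ge a/(1+a)$ for all $a\ge0$. Therefore (8), (10) and $t_k\ge\tau$ yield, in this order,

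$$\delta\ge\frac{\sigma t_k^2\|g\|^2}{1+\|Q(v_k)\|}\ge\frac{\sigma\tau t_k\|g\|^2}{1+2\|g\|}\ge\varphi(\|g\|)>0. \tag{11}$$

It remains to apply the separation argument of [2]. Monotonicity and $Q(z)=0$ give $\langle u,v_k-z\rangle\ge0$, that is, $\langle u,x_k-z\rangle\ge\delta$. As $x_{k+1}=P_\Lambda(x_k-\delta u)$, inequality (2) gives

$$\|x_{k+1}-z\|^2\le\|x_k-z\|^2-2\delta\langle u,x_k-z\rangle+\delta^2\le\|x_k-z\|^2-\delta^2 .$$

With (11), this is (9). $\square$

***Theorem 1:*** *Under Assumption 1, every step of Algorithm 1 and of Algorithm 2 is well defined. If the algorithm does not stop, then $\{x_k\}$ converges to a point $x^*\in\Lambda$ with $Q(x^*)=0$.*

*Proof:* The decrease in (9) is strict, so $x_{k+1}\ne x_k$. By induction from $x_0\neq x_{-1}$, each step is well defined and (9) holds at every completed iteration.

Suppose that the algorithm does not stop, and fix a solution $z$. By (9), the sequence $\{x_k\}$ is bounded and

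$$\sum_k\varphi(\|Q(x_k)\|)^2\le\|x_0-z\|^2. \tag{12}$$

Since $\varphi$ is positive and increasing, $Q(x_k)\to0$. Let $x^*$ be a cluster point of $\{x_k\}$. It solves (1), because $\Lambda$ is closed and $Q$ is continuous. By (9) with $z=x^*$, the sequence $\|x_k-x^*\|$ is decreasing. It has a subsequence tending to zero, so $x_k\to x^*$. $\square$

*Remark 2:* Let Assumption 1 hold, let $Tol=\varepsilon>0$, and let $z$ be any solution. The sum in (12), taken over the completed iterations, has all its terms at least $\varphi(\varepsilon)^2$. Hence either algorithm stops after at most

$$\frac{(1+2\varepsilon)^2\,\|x_0-z\|^2}{\sigma^2\tau^4\varepsilon^4}$$

updates (5). We do not claim that this bound is sharp.

*Remark 3:* Formulas (3) and (6) served only to give $\mu_k\ge m$. Under Assumption 1, Theorem 1 and Remark 2 therefore hold for any choice of scalars $\mu_k\geq m>0$, including unbounded ones.

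## III. COMPARISON WITH EARLIER PROOFS

We know of no proof written for these two algorithms other than that of [1]. The most compact complete proof we know for a closely related method is [8, Lemma 4.2, Case I, and Theorem 4.1]. Its line search differs slightly from (4), but the argument adapts. Table 1 lists the steps used by each proof.

**TABLE 1.** Steps used to prove convergence.

| Step | [1] | [8] | Section II |
|---|---|---|---|
| Sufficient descent (here, $\mu_k\ge m$) | yes | yes | yes |
| Separation argument of [2] | yes | yes | yes |
| Analysis of a rejected trial step | yes | yes | yes |
| Final cluster point argument | yes | yes | yes |
| Upper bound on $d_k$ in terms of $Q(x_k)$ | yes | yes | no |
| Boundedness of $\{d_k\}$, $\{v_k\}$ and $\{Q(v_k)\}$ | yes | yes | no |
| Intermediate limit $\beta_k\lVert d_k\rVert\to0$ | yes | yes | no |
| Contradiction from residuals bounded away from zero | yes | yes | no |
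| Bound on, or limit of, $Q$ at rejected trial points | yes | yes | no |
| Separate treatment of the two values of the minimum | yes | not applicable | no |

The last six rows are replaced by the two lines (10) and (11). Remark 3 shows that the upper bound on the direction has really been removed, since the proof remains valid when that bound fails. The argument in [8] needs only continuity of $Q$ once its bounds on the direction are granted. That generality is not needed here, where Lipschitz continuity is a hypothesis and is already used to bound $\mu_k$ from below.

Several earlier arguments are close to ours.

- A one-step decrease in terms of a residual is the classical pattern of Korpelevich's extragradient analysis [10], where the step is fixed and smaller than $1/L$.
- If the line search carries the full factor $\|Q(v_k)\|$, as in Cheng [11], the denominator simply cancels. This cancellation is used in [9, Lemma 9]. The test (4) does not permit it when $\|Q(v_k)\|>1$.
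- The rate analysis in [8, Theorem 4.2] combines a lower bound on the step with a Lipschitz estimate of $\|Q(v_k)\|$, and is the closest precedent for Lemma 2. It comes after convergence has been proved, and it uses an upper bound on the direction and a local error bound.
- Kimiaei, Shabani and Breuß [12] obtain an $O(\varepsilon^{-2})$ iteration bound for unconstrained monotone Lipschitz equations. They use a different line search and directions whose length is controlled from both sides.

What we add is the use of the lower bound alone, in (10), to make the one-step inequality the entire convergence argument.

The new proof also bypasses a small gap in [1]. There, equation (33), $\beta_k\|d_k\|\to0$, is deduced from $\beta_k^4\|d_k\|^4\|Q(v_k)\|^{2/c}\to0$ on the ground that $Q(v_k)\ne0$. This is insufficient, because $\|Q(v_k)\|$ may tend to zero. The step can be repaired by dividing inequality (28) of [1] by $\|Q(v_k)\|^{2/c}$ before taking the limit, but our proof does not need it.

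## IV. CONCLUSION

For a monotone Lipschitz mapping on $\mathbb{R}^n$ with a zero in $\Lambda$, the convergence theorem of [1] follows from a lower bound on the step and the single inequality (9). That inequality also shows that the iteration is well defined and bounds the number of iterations for a positive tolerance. It applies to both algorithms and does not require the inertial parameters to tend to zero.
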